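\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NH}{\mathbb{N}_H}
\newcommand{\plas}{\widehat{\pi}^{\mathrm{PLAS}}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret Bound in\\ Adaptive Experimental Design for Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits the regret upper bound of Kato, Okumura, Ishihara, and Kitagawa for the PLAS strategy in contextual best arm identification. We pair each experimental unit with an independent copy and condition on the contexts and potential outcomes of all pairs. The Azuma--Hoeffding inequality and ordinary chaining then apply, however the assignments depend on the past. A finite partition of the policy class finishes the proof. It shows that the expected regret is $o(T^{-1/2})$ under each fixed distribution, which implies the original bound with its stated constants. We also give a short proof of the accompanying lower bounds, show that the upper bound cannot hold uniformly over distributions, and prove a version that does.
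\end{abstract}

\section{Introduction}

In this study, we simplify the analysis of an \emph{adaptive experiment for policy learning}. A decision-maker assigns one of $K$ treatment arms to each of $T$ units, using the unit's context and the earlier observations. The decision-maker then selects a policy from a class $\Pi$. Performance is measured by the expected simple regret, the value lost relative to the best policy in $\Pi$.

For this problem, \citet{Kato2024} propose the \emph{Adaptive Sampling-Policy Learning} (PLAS) strategy. Their main theorem (Theorem~5.4) states that, under each distribution $P$ in their model,
\begin{equation}\label{eq:source}
\sqrt T\,\E_P\big[R(\plas)\big]\le\big(108.8\,\kappa(\Pi)+870.4\big)\,\E[V(X)]+o(1)\qquad\text{as }T\to\infty.
\end{equation}
Here $\kappa(\Pi)$ is an entropy integral, and $V(x)$ aggregates the standard deviations of the arms at context $x$.

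The difficulty is to control dependent observations simultaneously over $\Pi$. \citet{Kato2024} couple the experiment with an i.i.d.\ oracle experiment and import the Rademacher bounds of \citet{Zhou2023}. \citet{Zhan2024} treat adaptive data through Rademacher processes on trees. The closest work to ours is \citet{Whitehouse2026}. Building on \citet{Luedtke2020}, they localize a chaining argument of the latter kind and obtain expected regret $o(T^{-1/2})$ under a fixed distribution, for a related learner over a closed class of deterministic policies. That rate is therefore not our discovery. What we add is a shorter route to it that covers PLAS.

\paragraph{Contribution.}
Our proof of \eqref{eq:source} has two steps.
\begin{enumerate}
\item Draw two units in each round, let a fair coin choose the one that enters the experiment, and condition on all the units. The symmetrized estimation error becomes a martingale whose increments have \emph{nonrandom} bounds. No oracle experiment or tree process is needed.
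\item Split $\Pi$ into finitely many cells of small diameter. In each cell the infimum of the regret is either zero or positive, and each case takes one line. No closure of $\Pi$, set of optimal policies, or Gaussian limit is needed.
\end{enumerate}
The outside tools are the Azuma--Hoeffding inequality, Dudley's entropy bound, and the uniform law of large numbers for i.i.d.\ samples. The argument allows randomized policies and unbounded outcomes, and the nuisance estimators need not converge.

The proof uses the fact that \eqref{eq:source} is stated for a fixed $P$. Because \citet{Kato2024} also draw a minimax conclusion, we treat the worst case separately. We reprove their lower bounds with the same constant, show that no strategy satisfies \eqref{eq:source} uniformly in $P$ in general, and derive a uniform bound from the same lemma.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:plas} recalls PLAS, and Section~\ref{sec:upper} states the upper bounds. Appendix~\ref{app:related} discusses related work. The entire proof of \eqref{eq:source} is in Appendices~\ref{app:upper} and~\ref{app:lemma}.

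\section{Problem Setting}\label{sec:setting}

\subsection{Potential Outcomes}
A unit is $W=(X,\bm Y)\sim P$, with context $X\in\mathcal X\subset\mathbb R^d$ and potential outcomes $\bm Y=(Y^1,\dots,Y^K)\in\mathbb R^K$. Let $\zeta$ be the law of $X$. Let $\mu^a(x)$ and $\sigma^a(x)>0$ be the conditional mean and standard deviation of $Y^a$. In the location-shift model $\mathcal P_\zeta$, the law $\zeta$ and the functions $\sigma^a$ are fixed, and $Y^a-\mu^a(x)$ is sub-Gaussian given $X=x$, with a constant that does not depend on $x$. Put
\[
V(x)=\sigma^1(x)+\sigma^2(x)\quad(K=2),\qquad
V(x)=\Big(\sum_{a\in[K]}\sigma^a(x)^2\Big)^{1/2}\quad(K\ge3).
\]

\subsection{Adaptive Experiment}
The units $W_1,\dots,W_T$ are i.i.d. In round $t$, the decision-maker sees $X_t$, chooses an arm $A_t$, and sees $Y_t=Y_t^{A_t}$. The choice may use $X_t$, the earlier observations, and an independent uniform variable $\xi_t$.

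\subsection{Strategy with Policy Learning}
A policy $\pi$ maps each context to a probability vector $\pi(x)$ on $[K]$. It is deterministic if each $\pi(x)$ is concentrated on one arm. A strategy consists of a sampling rule and a data-dependent policy $\widehat\pi\in\Pi$. The recommended arm $\widehat a_T(x)$ is drawn from $\widehat\pi(x)$. The value and the regret of a policy are
\[
Q(\pi)=\E_P\ip{\pi(X)}{\bm Y},\qquad R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi).
\]

\paragraph{Notation.}
The letter $C$ denotes universal constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We adopt the customary measurability conventions for suprema over $\Pi$ \citep[Section~2.3]{vdVW1996}.

\section{Regret Lower Bound}\label{sec:lower}

\subsection{Restriction and Complexity of a Policy Class}
Say that $\Pi$ \emph{realizes} a map $f:S\to[K]$ if some $\pi\in\Pi$ selects $f(s)$ with probability one at every $s\in S$. The set $S$ is \emph{shattered} if two distinct arms can be attached to each of its points so that $\Pi$ realizes all $2^{|S|}$ selections. The Natarajan dimension $d_{\mathrm N}(\Pi)$ is the largest size of a shattered set. A strategy is \emph{null consistent} if $\PP_P(\widehat a_T(x)=a)\to1/K$ for all $a$ whenever the arms have equal means at $x$.

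\subsection{Regret Lower Bounds}
Let $\overline R(\pi)=\E[\max_a\mu^a(X)]-Q(\pi)$ be the regret relative to the best arm. This is the quantity bounded in the lower-bound proofs of \citet{Kato2024}. It equals $R(\pi)$ when $\Pi$ realizes every map on the support of $\zeta$.

\begin{theorem}\label{thm:lower}
Let $\zeta$ have masses $p_s>0$ on a finite support $S$. For every strategy and every $T$,
\[
\sup_{P\in\mathcal P_\zeta}\sqrt T\,\E_P\big[\overline R(\widehat\pi)\big]\ge\frac18\sum_{s\in S}\sqrt{p_s}\,V(s).
\]
The supremum may be restricted to Gaussian outcomes with $|\mu^a(s)|\le V(s)/(2\sqrt{Tp_s})$.
\end{theorem}

The next statement contains Theorem~3.4 of \citet{Kato2024} and, for deterministic classes, their Theorem~3.3. Both results are proved in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:lower}
Let $\zeta$ be uniform on a shattered set of size $M$. Suppose that $K=2$, or that $\Pi$ is deterministic and the strategy is null consistent. Then, for all large $T$,
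\[
\sup_{P\in\mathcal P_\zeta}\sqrt T\,\E_P[R(\widehat\pi)]\ge\tfrac18\sqrt M\,\E[V(X)].
\]
\end{corollary}

\section{The PLAS Strategy}\label{sec:plas}

\subsection{Sampling Rule}
The target assignment ratio is $w^*(a\mid x)=\sigma^a(x)/V(x)$ for $K=2$ and $w^*(a\mid x)=\sigma^a(x)^2/V(x)^2$ for $K\ge3$. In rounds $t\le K$, PLAS takes $A_t=t$ and sets $\widehat w_t=1/K$. In later rounds it draws $A_t$ from $\widehat w_t(\cdot\mid X_t)$, a plug-in estimate of $w^*$. For a fixed $\overline C\ge1$, the variance estimates are truncated to $[1/\overline C,\overline C]$ and the mean estimates $\widehat\mu_t^a$ are bounded by $\overline C$.

The main proof uses only the following facts. The functions $\widehat w_t$ and $\widehat\mu_t$ are determined before round $t$, and
\begin{equation}\label{eq:bounds}
\widehat w_t(a\mid x)\ge\eta:=1/(K\overline C^2),\qquad|\widehat\mu^a_t(x)|\le\overline C.
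\end{equation}

\subsection{Recommendation Rule}
Let $c_T$ clip a number, or each coordinate of a vector, to $[-U_T,U_T]$. PLAS returns a maximizer $\plas$ over $\Pi$ of
\[
\widehat Q_T(\pi)=\frac1T\sum_{t=1}^T\ip{\pi(X_t)}{\widehat\Gamma_t},\qquad
\widehat\Gamma^a_t=\widehat\mu_t^a(X_t)+\frac{\one[A_t=a]}{\widehat w_t(a\mid X_t)}\big(c_T(Y_t)-\widehat\mu^a_t(X_t)\big).
\]
In their Appendix~C, \citet{Kato2024} specify the clipping level as $U_T=T^\alpha$ for some $\alpha\in(0,1/2)$. We allow every $\alpha>0$. Some growth condition on $U_T$ is necessary (Appendix~\ref{app:clip}).

\section{Regret Upper Bound}\label{sec:upper}

For a probability measure $q$ on $\mathcal X$, let
\[
\rho_q(\pi,\pi')=q\{x:\pi(x)\ne\pi'(x)\}.
\]
Let $\NH(\epsilon)$ be the supremum of the $\epsilon$-covering number of $(\Pi,\rho_q)$ over the empirical measures $q$ of finite lists of contexts. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log\NH(\epsilon^2)}\,d\epsilon$.

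\begin{assumption}\label{asm}
Each $Y^a$ is square integrable, and $\beta_T:=\sqrt T\sum_a\E_P(|Y^a|-U_T)_+\to0$.
\end{assumption}

We will check that this assumption holds in the setting of \citet{Kato2024}. If $U_T\ge\sqrt T$, it follows from square integrability alone.

\begin{theorem}[Upper bound]\label{thm:upper}
If $\kappa(\Pi)<\infty$ and Assumption~\ref{asm} holds, then $\sqrt T\,\E_P[R(\plas)]\to0$.
\end{theorem}

\begin{corollary}[Theorem~5.4 of \citealp{Kato2024}]\label{cor:source}
Let $P\in\mathcal P_\zeta$ for any $\zeta$, and let $U_T=T^\alpha$ with $\alpha>0$. Suppose that, almost surely, $\widehat w_t\to w^*$ and $\widehat\mu_t\to\mu$ uniformly on $\mathcal X$. Then \eqref{eq:source} holds. For a deterministic class of finite Natarajan dimension, $\kappa(\Pi)$ may be replaced by $2.5\sqrt{d_{\mathrm N}(\Pi)}$ if $K=2$ and by $C\sqrt{\log(d)\,d_{\mathrm N}(\Pi)}$ if $K\ge3$.
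\end{corollary}

\begin{remark}[The remainder in \eqref{eq:source} is not uniform in $P$]
Take two arms, two contexts of probabilities $p$ and $1-p$, and all four deterministic policies. Let both standard deviations be $1$ at the first context and $p$ at the second. Then $\E[V(X)]\le4p$, whereas Theorem~\ref{thm:lower} gives $\sup_P\sqrt T\,\E_P[R(\widehat\pi)]\ge\sqrt p/4$ for every $T$. For small $p$, no strategy satisfies \eqref{eq:source} uniformly, even over Gaussian outcomes with bounded means.
\end{remark}

A uniform bound does hold with a root mean square in place of $\E[V(X)]$. Let $D_P(x)=\max_a\mu^a(x)-\min_a\mu^a(x)$.

\begin{proposition}[Worst-case upper bound]\label{prop:uniform}
Let $\kappa(\Pi)<\infty$ and $U_T=T^\alpha$ with $\alpha>0$. Let $\mathcal P_0\subset\mathcal P_\zeta$ be a family with $|\mu^a|\le\overline C$ and a common sub-Gaussian constant. Suppose that, for each $a$,
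\begin{equation}\label{eq:consistent}
\sup_{P\in\mathcal P_0}\frac1T\sum_{t=1}^T\E_P\Big[\big|\widehat w_t(a\mid X_t)-w^*(a\mid X_t)\big|+\big|\widehat\mu^a_t(X_t)-\mu^a(X_t)\big|\Big]\to0.
\end{equation}
Then, uniformly over $P\in\mathcal P_0$,
\[
\sqrt T\,\E_P[R(\plas)]\le C\big(1+\kappa(\Pi)\big)\sqrt{\E[V(X)^2+D_P(X)^2]}+o(1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:uniform}. To compare it with Theorem~\ref{thm:lower}, let $\Pi$ be deterministic and realize every map on a set $S$ of size $M=d_{\mathrm N}(\Pi)\ge1$. Such a set always exists when $K=2$. Choose $p_s\propto V(s)^{-2}$, so that $\sum_s\sqrt{p_s}\,V(s)=\sqrt{M\,\E[V(X)^2]}$. Let $\mathcal P_0$ consist of the Gaussian models on $S$ with $|\mu^a|\le\min\{\overline C,V\}$. For large $T$ the lower bound is then $\frac18\sqrt{M\,\E[V(X)^2]}$. Under \eqref{eq:consistent}, the upper bound is $C\sqrt{M\log(K)\,\E[V(X)^2]}+o(1)$, by \eqref{eq:natarajan} below. The two agree up to a factor $C\sqrt{\log K}$.

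\section{Conclusion}
We proved the regret bound for PLAS by a double-sample argument and a finite partition of the policy class. Under a fixed distribution, the bound holds for every sampling rule with assignment probabilities bounded away from zero. The variance-dependent ratio $w^*$ matters in the worst case, where Theorem~\ref{thm:lower} and Proposition~\ref{prop:uniform} apply. We have not determined the sharp worst-case constant.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Policy learning with adaptive data.}
\citet{Zhan2024} and \citet{Bibaut2021} develop maximal inequalities for adaptively collected data. The coupling proof of \citet{Kato2024} is designed to avoid such inequalities, but two of its steps need further argument. Their Lemma~C.2 is proved for one policy at a time and then used uniformly over $\Pi$. Their Appendix~C.3 moves the expectation over contexts outside a square root, against the direction of Jensen's inequality. Our proof uses neither step.

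\paragraph{Rates under a fixed distribution.}
\citet{Luedtke2020} prove regret $o_P(T^{-1/2})$ for Donsker classes by a localization related to that of \citet{Koltchinskii2006}. They also cover sequential designs whose error process converges weakly. \citet{HannekeXu2025} and \citet{HannekeMoran2026} obtain this rate in expectation for i.i.d.\ classification. \citet{Whitehouse2026} obtain it in expectation for adaptive data, and they also handle decaying assignment probabilities, which we do not consider. They assume that $\Pi$ is closed under the disagreement metric and remark that dropping this would complicate the analysis considerably. The partition argument in Appendix~\ref{app:upper} needs no such assumption.

\paragraph{Other related work.}
The double sample is due to \citet{VC1971}. Conditioning on potential outcomes is Neyman's design-based viewpoint; see \citet{LiZhao2026} for adaptive experiments. In online learning, it is known that classical complexity measures suffice when inputs are i.i.d.\ and only labels are adaptive \citep{Lazaric2009,Rakhlin2011}. Our lower bound follows the change of measure in \citet{Auer2002} and \citet{Kato2024}, with a symmetric prior taking the place of null consistency.

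\section{Proof of the Minimax Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta_s=V(s)/(2\sqrt{Tp_s})$. Take Gaussian outcomes whose mean vectors $\theta_s\in\mathbb R^K$ are drawn independently over $s\in S$, with fair signs:
\[
\theta_s=\pm\Delta_s\big(w^*(1\mid s),-w^*(2\mid s)\big)\quad(K=2),\qquad
\theta_s=\pm\Delta_s\bm e_I,\ \ I\sim w^*(\cdot\mid s)\quad(K\ge3).
\]
Here $\bm e_I$ is a coordinate vector. In both cases, the loss $\max_b\theta_s^b-\theta_s^a$ of each arm $a$ lies in $[0,\Delta_s]$ and has prior mean $\Delta_s/2$. Also, $(\theta^a_s)^2/\sigma^a(s)^2$ has prior mean $\Delta_s^2/V(s)^2$ for each $a$.

Fix $s$ and the means at the other contexts. Let $\PP_{\theta_s}$ be the law of the data and the recommendation. Let $n_a$ be the expected number of rounds with $(X_t,A_t)=(s,a)$ under $\PP_0$, so that $\sum_an_a=Tp_s$. By the chain rule,
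\[
\mathrm{KL}(\PP_0\,\|\,\PP_{\theta_s})=\sum_an_a\frac{(\theta_s^a)^2}{2\sigma^a(s)^2},
\]
which has prior mean $Tp_s\Delta_s^2/(2V(s)^2)=1/8$. By Pinsker's and Jensen's inequalities, the total variation distance has prior mean at most $1/4$.

A recommendation drawn under $\PP_0$ does not depend on $\theta_s$, so its average loss is $\Delta_s/2$. The average loss under $\PP_{\theta_s}$ is therefore at least $\Delta_s/4$. Multiply by $p_s$ and sum over $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Write $S=\{s_1,\dots,s_M\}$. By Theorem~\ref{thm:lower}, it suffices that $\Pi$ realize every map on $S$. For $K=2$ this is the definition of shattering.

In the other case, we may assume that $\sup_P\E_P[R(\widehat\pi)]\to0$ along a subsequence, since otherwise the claim is trivial. Suppose that $\Pi$ realizes $f$ on $\{s_1,\dots,s_j\}$, where $0\le j<M$. Set $\mu^a(s_i)=\one[a=f(s_i)]$ for $i\le j$, and set all other means to zero. Any departure from $f$ costs at least $1/M$, so $\widehat\pi$ agrees with $f$ with probability tending to one along the subsequence. It also selects any given arm at $s_{j+1}$ with probability tending to $1/K$. Hence $\Pi$ realizes every extension of $f$ to $s_{j+1}$, and induction on $j$ finishes the proof.
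\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:source}}\label{app:upper}

Define
\[
\Omega_T(\delta)=\sqrt T\sup_{\rho_\zeta(\pi,\pi')\le\delta}\big|(\widehat Q_T-Q)(\pi)-(\widehat Q_T-Q)(\pi')\big|.
\]
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:main}
Under the conditions of Theorem~\ref{thm:upper},
\[
\E[\Omega_T(1)^2]=O(1)\qquad\text{and}\qquad\lim_{\delta\downarrow0}\limsup_{T\to\infty}\E[\Omega_T(\delta)]=0.
\]
\end{lemma}

We also use that, for every probability measure $q$,
\begin{equation}\label{eq:packing}
\text{a set of policies at pairwise $\rho_q$-distance greater than $\epsilon$ has at most $\NH(\epsilon/2)$ elements.}
\end{equation}
Indeed, by the law of large numbers, finitely many such policies are also more than $\epsilon$ apart under some empirical measure, and then no two lie in one ball of radius $\epsilon/2$. The bound is finite when $\kappa(\Pi)<\infty$.

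\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\widehat\pi=\plas$. For every $\pi\in\Pi$ we have $\widehat Q_T(\widehat\pi)\ge\widehat Q_T(\pi)$, so
\begin{equation}\label{eq:basic}
R(\widehat\pi)\le R(\pi)+\Omega_T\big(\rho_\zeta(\widehat\pi,\pi)\big)/\sqrt T.
\end{equation}
In particular, $R(\widehat\pi)\le\Omega_T(1)/\sqrt T$.

Fix $\delta>0$. By \eqref{eq:packing}, $\Pi$ splits into finitely many cells of $\rho_\zeta$-diameter at most $\delta$. There is thus a $\gamma>0$, independent of $T$, such that the infimum of $R$ over each cell is either zero or at least $\gamma$. If $\widehat\pi$ lies in a cell of the first kind, applying \eqref{eq:basic} with $\pi$ in that cell gives $R(\widehat\pi)\le\Omega_T(\delta)/\sqrt T$. Otherwise $R(\widehat\pi)\le R(\widehat\pi)^2/\gamma\le\Omega_T(1)^2/(\gamma T)$. In either case,
\[
\sqrt T\,R(\widehat\pi)\le\Omega_T(\delta)+\frac{\Omega_T(1)^2}{\gamma\sqrt T}.
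\]
Take expectations, let $T\to\infty$ and then $\delta\downarrow0$, and apply Lemma~\ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
If $\kappa(\Pi)=\infty$, then \eqref{eq:source} is trivial. Otherwise, consistency and \eqref{eq:bounds} give $|\mu^a|\le\overline C$, so $Y^a$ has all moments. Since $(|y|-U)_+\le|y|^{k+1}/U^k$, choosing $k>1/(2\alpha)$ verifies Assumption~\ref{asm}. By Theorem~\ref{thm:upper}, \eqref{eq:source} holds with any nonnegative leading term.

For the last assertion, we only need $\kappa(\Pi)<\infty$ when $M=d_{\mathrm N}(\Pi)<\infty$. This is standard, and we recall the argument of \citet{Dudley1978}. The case $M=0$ is trivial. For $m\ge M\ge1$, the class has at most $(emK^2/M)^M$ restrictions to $m$ points \citep{HausslerLong1995}. Take $N$ policies at pairwise $\rho_q$-distance greater than $\epsilon\in(0,1)$. By a union bound, $m=\max\{M,\lceil2\epsilon^{-1}\log N\rceil\}$ draws from $q$ distinguish them all with positive probability. Hence $u=(\log N)/M$ satisfies $e^u\le eK^2(1+2u/\epsilon)\le4eK^2e^{u/2}/\epsilon$. A maximal separated set is a cover, so
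\begin{equation}\label{eq:natarajan}
\log\NH(\epsilon)\le2M\log(4eK^2/\epsilon),\qquad\kappa(\Pi)\le C\sqrt{M\log K}.
\end{equation}
In particular, $\kappa(\Pi)$ is finite.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\subsection{Classical Tools}
\begin{enumerate}
\item[(a)] \emph{Azuma--Hoeffding inequality.} If martingale differences $B_t$ satisfy $|B_t|\le h_t$ for constants $h_t$, then $\PP(|\sum_tB_t|>u)\le2\exp(-u^2/(2\sum_th_t^2))$.

\item[(b)] \emph{Dudley's bound} \citep[Theorem~2.2.4]{vdVW1996}. Let $G$ be a process on a finite semimetric space with distance $\varrho$ and packing numbers $\mathcal N(\cdot)$. If $\PP(|G_i-G_j|>u)\le2\exp(-u^2/(2b^2\varrho(i,j)^2))$ for all $i,j$ and $u>0$, then
\[
\Big\|\max_{\varrho(i,j)\le r}|G_i-G_j|\Big\|_2\le Cb\int_0^r\sqrt{\log(1+\mathcal N(u))}\,du.
\]

\item[(c)] \emph{Uniform law of large numbers} \citep[Theorem~2.4.3]{vdVW1996}. Suppose that, at each radius, the $L^1$ covering numbers of a class of sets are bounded over all empirical measures. Then, for i.i.d.\ samples, the largest difference between frequency and probability over the class tends to zero in mean.
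\end{enumerate}
We apply (b) with $\varrho=\sqrt{\rho_q}$. By \eqref{eq:packing}, the bound for pairs with $\rho_q\le r$ is at most $CbJ(r)$, where
\[
J(r)=\int_0^{\sqrt{\min\{r,1\}}}\sqrt{\log\big(1+\NH(u^2/2)\big)}\,du.
\]
Note that $J\le1+\sqrt2\,\kappa(\Pi)$ and that $J(r)\to0$ as $r\downarrow0$.

\subsection{The Pairing Argument}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $F(W)=(\max_a|Y^a|+2\overline C)/\eta\ge1$. Then $\E F^2<\infty$, and \eqref{eq:bounds} shows that $F(W_t)$ bounds every $|\widehat\Gamma^a_t|$ and $|Y^a_t|$. For $T>K$, put
\[
f_\pi(W)=\ip{\pi(X)}{c_T(\bm Y)},\qquad
Z_T(\pi)=\frac1{\sqrt T}\sum_{t=K+1}^T\Big(\ip{\pi(X_t)}{\widehat\Gamma_t}-\E f_\pi(W)\Big).
\]
Initialization and clipping are negligible, because
\begin{equation}\label{eq:remainder}
\sup_{\pi\in\Pi}\big|\sqrt T(\widehat Q_T-Q)(\pi)-Z_T(\pi)\big|\le\frac1{\sqrt T}\sum_{t\le K}\big(F(W_t)+\E F\big)+\beta_T\to0\quad\text{in }L^2.
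\end{equation}
It therefore suffices to prove both claims for $\omega_T(\delta)=\sup_{\rho_\zeta(\pi,\pi')\le\delta}|Z_T(\pi)-Z_T(\pi')|$.

\emph{Step 1: Pair the units.}
For each $t>K$, draw two independent units $W_{t,0},W_{t,1}\sim P$ and an independent fair coin $\varepsilon_t\in\{0,1\}$. Run the experiment on $W_t=W_{t,\varepsilon_t}$, and set aside $W_t'=W_{t,1-\varepsilon_t}$. The experiment has its original law, and the units $W'_t$ are independent of it. Thus $Z_T(\pi)$ is the average, over the units set aside, of
\[
G_\pi=\frac1{\sqrt T}\sum_{t=K+1}^TB_t(\pi),\qquad B_t(\pi)=\ip{\pi(X_t)}{\widehat\Gamma_t}-f_\pi(W_t').
\]

\emph{Step 2: Condition on all units.}
Let $\mathcal H$ be generated by $W_1,\dots,W_K$ and all the $W_{t,i}$. Given $\mathcal H$, reveal $(\varepsilon_t,\xi_t)$ one round at a time. The functions $\widehat w_t$ and $\widehat\mu_t$ are known before round $t$. Averaging over $\xi_t$ turns $\widehat\Gamma_t$ into $c_T(\bm Y_t)$, and so turns $B_t(\pi)$ into $f_\pi(W_t)-f_\pi(W_t')$. Averaging this over $\varepsilon_t$ gives zero. Hence the $B_t(\pi)$ are martingale differences given $\mathcal H$. Moreover,
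\[
|B_t(\pi)-B_t(\pi')|\le h_t:=2\sum_{i=0,1}F(W_{t,i})\,\one[\pi(X_{t,i})\ne\pi'(X_{t,i})],
\]
and $h_t$ is $\mathcal H$-measurable.

Let $q$ be the probability measure that weights each $X_{t,i}$ in proportion to $F(W_{t,i})^2$. Let $b^2=\frac8T\sum_{t,i}F(W_{t,i})^2$. Then $\frac1T\sum_th_t^2\le b^2\rho_q(\pi,\pi')$ and $\|b\|_2\le4\|F\|_2$. The variable $G_\pi$ depends only on the restriction of $\pi$ to the support of $q$, and there are finitely many restrictions by \eqref{eq:packing}. So (a) and (b) give, for every $\mathcal H$-measurable $r>0$,
\begin{equation}\label{eq:chain}
\E\Big[\sup_{\rho_q(\pi,\pi')\le r}|G_\pi-G_{\pi'}|^2\,\Big|\,\mathcal H\Big]^{1/2}\le CbJ(r).
\end{equation}
Taking $r=1$ and using Step~1 with Jensen's inequality, we get $\|\omega_T(1)\|_2\le C\|F\|_2J(1)$. This is the first claim.

\emph{Step 3: Compare the two distances.}
Let $\widehat\zeta$ be the empirical measure of the $n=2(T-K)$ i.i.d.\ contexts $X_{t,i}$, and let $\lambda_T=\sup_{\pi,\pi'}|\rho_{\widehat\zeta}(\pi,\pi')-\rho_\zeta(\pi,\pi')|$. The sets $\{\pi\ne\pi'\}$ have empirical covering numbers at most $\NH(\epsilon)^2$ at radius $2\epsilon$, so $\E\lambda_T\to0$ by (c).

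Suppose that $\rho_\zeta(\pi,\pi')\le\delta$. Since $F\ge1$, splitting the weights at $\delta^{-1/2}$ gives
\[
\rho_q(\pi,\pi')\le r:=\delta^{-1/2}(\delta+\lambda_T)+\frac1n\sum_{t,i}F(W_{t,i})^2\,\one\big[F(W_{t,i})^2>\delta^{-1/2}\big].
\]
By Step~1, \eqref{eq:chain}, and the Cauchy--Schwarz inequality, $\E[\omega_T(\delta)]\le C\|F\|_2\|J(r)\|_2$. Finally,
\[
\limsup_{T\to\infty}\E r\le\sqrt\delta+\E\big[F^2\one[F^2>\delta^{-1/2}]\big]\to0\qquad\text{as }\delta\downarrow0.
\]
As $J$ is bounded and $J(0+)=0$, Markov's inequality gives the second claim.
\end{proof}

\section{Further Proofs}

\subsection{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}
Over $\mathcal P_0$, the variable $F$ has bounded fourth moments, $\beta_T\to0$ uniformly, and the law of $\lambda_T$ does not depend on $P$. Hence \eqref{eq:remainder} and Lemma~\ref{lem:main} hold uniformly over $\mathcal P_0$.

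Fix a finite $\delta$-net $\Pi_\delta$ of $(\Pi,\rho_\zeta)$, and write $\operatorname{osc}$ for the maximum minus the minimum over $\Pi_\delta$. Then
\begin{equation}\label{eq:net}
\sqrt T\,\E_P[R(\plas)]\le\E_P[\Omega_T(1)]\le\E_P[\operatorname{osc}Z_T]+2\E_P[\Omega_T(\delta)]+o(1).
\end{equation}

Let $m^a(x)$ and $v^a(x)$ be the conditional mean and variance of $c_T(Y^a)$. They converge to $\mu^a(x)$ and $\sigma^a(x)^2$, uniformly in $x$ and $P$. For $t>K$, given the earlier rounds and $X_t=x$, the vector $\widehat\Gamma_t$ has mean $m(x)$ and covariance
\[
\operatorname{diag}\bigg(\frac{v^a(x)+(g^a)^2}{\widehat w_t(a\mid x)}\bigg)-gg^\top,\qquad g=m(x)-\widehat\mu_t(x).
\]
All these quantities are bounded. The vector $(Z_T(\pi))_{\pi\in\Pi_\delta}$ is a martingale sum in the filtration of the experiment. By \eqref{eq:consistent}, its predictable covariance differs by $o(1)$ in $L^1$, uniformly in $P$, from
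\[
\Sigma_P(\pi,\pi')=\E\sum_a\pi_a(X)\pi'_a(X)\frac{\sigma^a(X)^2}{w^*(a\mid X)}+\operatorname{Cov}\big(\ip{\pi(X)}{\mu(X)},\ip{\pi'(X)}{\mu(X)}\big).
\]

Let $G^P\sim N(0,\Sigma_P)$, and consider any sequence $(T,P_T)$ along which $\Sigma_{P_T}$ converges to some $\Sigma$. The martingale central limit theorem states that convergence in probability of the predictable covariance to $\Sigma$, together with Lindeberg's condition, implies convergence in law to $N(0,\Sigma)$ \citep[Corollary~3.1]{Hall1980}. The bounded fourth moments give Lindeberg's condition, and $\operatorname{osc}Z_T$ is bounded in $L^2$. So $\E[\operatorname{osc}Z_T]$ and $\E[\operatorname{osc}G^{P_T}]$ have the same limit. As the matrices $\Sigma_P$ are bounded, passing to subsequences shows that $\E_P[\operatorname{osc}Z_T]=\E[\operatorname{osc}G^P]+o(1)$ uniformly.

Since $\sigma^a(x)^2/w^*(a\mid x)\le V(x)^2$,
\[
\operatorname{Var}(G^P_\pi-G^P_{\pi'})\le2\,\E\big[(V^2+D_P^2)(X)\,\one[\pi(X)\ne\pi'(X)]\big]=b^2\rho_q(\pi,\pi'),
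\]
where now $b^2=2\,\E[(V^2+D_P^2)(X)]$ and $dq\propto(V^2+D_P^2)\,d\zeta$. By (b), $\E[\operatorname{osc}G^P]\le CbJ(1)$. Substitute this into \eqref{eq:net}, let $T\to\infty$, and then let $\delta\downarrow0$. \qed

\subsection{Necessity of a Growth Condition on the Clipping Level}\label{app:clip}
The condition $U_T\to\infty$ alone does not imply \eqref{eq:source}. Let $K=2$, let $X$ be uniform on $[0,1]$, and let $\Pi$ consist of the rules that select arm $1$ above a threshold. Take $Y^2$ and $g$ standard normal and independent of $X$. Put $N=|g|-\E|g|$ and $Y^1=X+N$.

For $U_T\ge1$, arm $2$ has clipped mean zero. The clipped mean of arm $1$ increases in $x$ and is at most $x-\tau_T$, where $\tau_T=\E(N-U_T)_+$. Let $R_c$ be the regret computed from the clipped means. At any $x\le\tau_T/2$, arm $2$ loses $x$ under the true means, while arm $1$ loses at least $x$ under the clipped means. Thus $R(\pi)+R_c(\pi)\ge\tau_T^2/8$ for every $\pi\in\Pi$.

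Steps~1 and~2 of Appendix~\ref{app:lemma} give $\E[R_c(\plas)]=O(T^{-1/2})$, since no bias term $\beta_T$ arises for $R_c$. For $U_T=\log\log T$ we have $\sqrt T\,\tau_T^2\to\infty$, and therefore $\sqrt T\,\E[R(\plas)]\to\infty$.

\end{document}
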